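# A Short Proof of the Sequential Monte Carlo Bounds for Context-Dependent Evolutionary Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathews and Schmidler showed that sequential Monte Carlo (SMC) approximates marginal sequence likelihoods under dependent-site models of evolution in time exponential only in $r_\star$, the size of the largest cluster of observed mutations. We give a short, self-contained proof of this theorem and of the accompanying warm-start mixing time bound, for the same algorithms. A canonical path argument and the Cauchy–Schwarz inequality replace the analysis of restricted spectral gaps. The SMC error is then bounded by a telescoping sum. The proof treats neighboring and long-range contexts together and gives an explicit exponent. For neighboring contexts, it also shows that a different choice of blocks removes the exponential factor.

## 1. Introduction

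Suppose a DNA sequence $\mathbf x$ of length $n$ evolves for time $T$ and is then observed as $\mathbf y$. Likelihood-based phylogenetic inference requires the probability $p(\mathbf y\mid\mathbf x)$ of this event. Under an *independent site model* (ISM), this probability is a product over sites. Under a *dependent site model* (DSM), the rate at a site depends on the letters at other sites, and the product form is lost. Such models describe CpG effects [8, 9], protein structure [17] and somatic hypermutation [19].

Inference under DSMs is usually based on Markov chain Monte Carlo (MCMC) over the unobserved paths from $\mathbf x$ to $\mathbf y$ [8, 9, 17]. Mathews and Schmidler [15] analyzed importance sampling from an ISM, whose cost is exponential in the number $r$ of observed mutations. In [16] they bounded the warm-start mixing time of a blocked Metropolis chain and the run time of an SMC sampler built on it. Both bounds are exponential only in the size $r_\star$ of the largest cluster of mutations.

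The proof in [16] restricts the chain to paths with few jumps and compares it with a product chain for a modified model. It then applies the product chain theorem of [6], the approximate spectral gap theorem of [2], and the SMC error bounds of [13, 14]. The proof here needs none of these constructions or theorems. It has three steps.

1. Deleting the unnecessary jumps of a path shows that their number has bounded exponential moments.
2. Exchanging the blocks of two independent paths, one at a time, gives an $L^2$-to-$L^1$ convergence bound for the chain.
3. That bound controls each increment of the normalized SMC estimator.

Several ingredients come from earlier work. The comparison with paths of minimal length in step 1 adapts an idea used under the ISM in [15], and our Lemma 2 is essentially Lemma 2 of [15]. Step 2 is the canonical path method of Jerrum and Sinclair [10], in the cut-width form used by Berger, Kenyon, Mossel and Peres [3]. Its conclusion is close to the weak Poincaré inequalities that [1] uses for samplers with unbounded weights. Positivity of independence Metropolis kernels [12, 18] and unbiasedness of SMC [4] are standard. The closest results to step 3 are the finite-sample bounds of [11, 13, 14], which are proved by coupling. We include proofs of all the ingredients.

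Section 2 describes the model and the algorithms, and Section 3 states the results. Sections 4 and 5 prove the mixing time bound and the SMC bound, and Section 6 concludes. Appendix A, which the main proofs do not use, extends the bounds to arbitrary pairs of sequences.

## 2. Background and Notation

### 2.1. Models of Molecular Evolution

Sequences take values in an alphabet of size $a$. Site $i$ has a *context* $\mathcal C_i\ni i$, and $\tilde x_i$ denotes the letters at the sites of $\mathcal C_i$. Each context has at most $k+1$ sites, and each site belongs to at most $k+1$ contexts. Both conditions are also used in [16], the second through its constant $\tilde\delta$. They hold in a *neighborhood model*, where $\mathcal C_i=\{i':|i'-i|\le k/2\}$.

At inverse temperature $\beta\in[0,1]$, site $i$ changes to $b\ne x_i$ at rate
$$\tilde\gamma_{i,\beta}(b;\tilde x_i)=\gamma_i(b;x_i)\,\phi(b;\tilde x_i)^\beta .$$
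Here $\gamma_i\in[\gamma_{\min},\gamma_{\max}]$ and $\phi\in[\phi_{\min},\phi_{\max}]$, with fixed positive bounds. Put $\phi_\star=\phi_{\max}/\phi_{\min}$, and write $\tilde\gamma_{i,\beta}(\cdot\,;\tilde x_i)$ for the sum of the rates over $b\neq x_i$. The ISM is the case $\beta=0$, and the DSM of interest is the case $\beta=1$.

Let $\mathcal S=\{i:x_i\ne y_i\}$, $r=|\mathcal S|$ and $r_A=|\mathcal S\cap A|$. A *path* $P=(P_1,\dots,P_n)$ consists of a step function $x_i(t)$ on $[0,T]$ from $x_i$ to $y_i$ at each site. Let $m_i$ be the number of jumps of $P_i$, and let
$$\xi_i=m_i-\mathbf 1\{i\in\mathcal S\}\ge0$$
be the number of *extra* jumps. We write $m_A,\xi_A$ for sums over $i\in A$ and $m,\xi$ for sums over all sites, so that $m=r+\xi$.

Let $\nu_i$ be counting measure on the number of jumps and successive letters of $P_i$, combined with Lebesgue measure on its ordered jump times. With respect to $\nu=\bigotimes_i\nu_i$, a path has density $q_\beta=\exp\sum_i\ell_{i,\beta}$, where
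$$\ell_{i,\beta}(P)=\sum_{t:\ P_i\text{ jumps at }t}\log\tilde\gamma_{i,\beta}\big(x_i(t);\tilde x_i(t-)\big)-\int_0^T\tilde\gamma_{i,\beta}\big(\cdot\,;\tilde x_i(t)\big)\,dt. \tag{1}$$
This term depends only on the paths at the sites of $\mathcal C_i$.

The transition probability is $z_\beta=\int q_\beta\,d\nu$, which equals $p(\mathbf y\mid\mathbf x)$ at $\beta=1$. The endpoint-conditioned law is $\pi_\beta=q_\beta\nu/z_\beta$. The law $\mu=\pi_0$ is a product over sites and can be sampled exactly [7]. We put $w_\beta=d\pi_\beta/d\mu$.

### 2.2. MCMC for Endpoint-Conditioned Paths

Fix a partition of the sites into blocks $\mathcal I_1,\dots,\mathcal I_B$. From a path $P$, the kernel $K_{(j)}$ proposes $P'$ by redrawing the paths in $\mathcal I_j$ from $\mu$. It accepts with probability $1\wedge \big(w_\beta(P')/w_\beta(P)\big)$. The blocked Metropolis chain is $K_\beta=B^{-1}\sum_jK_{(j)}$.

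Its *warm mixing time* $\tau(\epsilon,\omega)$ is the least $s$ such that $\|\eta K_\beta^s-\pi_\beta\|_{\rm TV}\le\epsilon$ for every probability measure $\eta\le\omega\pi_\beta$.

### 2.3. An SMC Algorithm for DSMs

Take $\beta_v=v/V$ for $0\le v\le V$. In connection with SMC, a subscript $v$ stands for $\beta_v$. The sampler of [16], an instance of [5], is the following.

**Algorithm 1.** Draw $P_0^1,\dots,P_0^N$ independently from $\mu$. For $v=1,\dots,V$:

1. *Resampling.* Draw $\tilde P_v^1,\dots,\tilde P_v^N$ independently from among $P_{v-1}^1,\dots,P_{v-1}^N$, with probabilities proportional to $q_v/q_{v-1}$.
2. *Mutation.* Draw $P_v^i\sim K_v^s(\tilde P_v^i,\cdot)$, independently for $i=1,\dots,N$.

The estimate of $p(\mathbf y\mid\mathbf x)=z_V$ is $\hat z_V$, where
$$\hat z_0=z_0,\qquad \hat z_v=\hat z_{v-1}\cdot\frac1N\sum_{i=1}^N\frac{q_v}{q_{v-1}}(P_{v-1}^i).$$
As in [16], the run time is the number $NVs$ of Markov transitions.

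## 3. Main Results

We work in the regime of [16], with $r\ge1$ and $T>0$.

**Assumption 1.** $T=O(r/n)$ and $r=O(n^{1/2})$.

We use only the consequence that $T$, $rT$ and $nT^2$ are bounded. Throughout, $C$ denotes a constant that may change from line to line. It depends only on $a$, $k$, the rate bounds and the constants in Assumption 1. The same holds for the constants in $O(\cdot)$ inside proofs. A constant $C_\lambda$ may also depend on $\lambda$.

Write $\mathcal I_{<j}$ and $\mathcal I_{>j}$ for the unions of the blocks before and after $\mathcal I_j$. Define the *width* $\rho$ of the partition by
$$W_j=\{i:\ \mathcal C_i\not\subset\mathcal I_{<j}\text{ and }\mathcal C_i\not\subset\mathcal I_{>j}\},\qquad \rho=\max_j r_{W_j}.$$

**Theorem 1.** *Under Assumption 1, for every partition and all $\beta\in[0,1]$, $\epsilon\in(0,1)$ and $\omega\ge1$,*
$$\tau(\epsilon,\omega)\le C B^2\phi_\star^{2\rho}\,\omega\,\epsilon^{-2}.$$

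**Theorem 2.** *Under Assumption 1, fix any partition and $\epsilon,\delta\in(0,1)$. Run Algorithm 1 with*
$$V=r,\qquad N=\lceil C_1r^2(\epsilon\delta)^{-2}\rceil,\qquad s=\lceil NB^2\phi_\star^{2\rho}\rceil,$$
*where $C_1$ is a sufficiently large constant. Then $|\hat z_V-p(\mathbf y\mid\mathbf x)|\le\epsilon\,p(\mathbf y\mid\mathbf x)$ with probability at least $1-\delta$, and*
$$NVs\le Cr^5B^2\phi_\star^{2\rho}(\epsilon\delta)^{-4}.$$

The results of [16] concern particular partitions. In a neighborhood model, join two sites of $\mathcal S$ when their contexts meet, and let $r_\star$ be the size of the largest component. The contexts in each component cover an interval, and these intervals are disjoint. Together with the remaining gaps they form the *island partition*, which has $B\le2r+1$.

For general contexts, call $i\in\mathcal I_j$ an *edge site* if $\mathcal C_i\not\subset\mathcal I_j$.

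**Corollary 1** (Theorems 1–3 of [16]). *Suppose Assumption 1 holds, and fix $\epsilon,\delta,\omega$. Consider either*

* *(a) a neighborhood model with the island partition, or*
* *(b) general contexts, with a partition that has no edge site in $\mathcal S$, and $r_\star=\max_jr_{\mathcal I_j}$.*

*Then the warm mixing time is $O(B^2\phi_\star^{2r_\star})$, and Algorithm 1 attains relative error $\epsilon$ with probability at least $1-\delta$ in time $O(r^5B^2\phi_\star^{2r_\star})$.*

*If $r_\star/\log r\to\infty$, then in case (a) both quantities are $O(e^{cr_\star})$ for every $c>2\log\phi_\star$. In case (b) they are $e^{O(r_\star)}$ whenever also $\log B=O(r_\star)$.*

**Remark 1.** The dependence on $B$ is suppressed in Theorem 3 of [16], but it appears in the bounds behind that theorem (Lemma 11 and Theorem 8 there). It cannot be avoided, because a given block is selected only once in $B$ steps on average. Merging the blocks that contain no observed mutation preserves (b) and always gives $B\le r+1$. The bound on the number of edge sites assumed in [16] is not needed.

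Theorems 1 and 2 also allow block boundaries to pass through islands.

**Corollary 2.** *In a neighborhood model under Assumption 1, partition the sites into $r$ intervals, each containing one site of $\mathcal S$. Then $\tau(\epsilon,\omega)\le Cr^2\omega\epsilon^{-2}$, and the run time in Theorem 2 is at most $Cr^7(\epsilon\delta)^{-4}$, whatever the value of $r_\star$.*

## 4. Warm-Start Mixing Time Bound

Fix $\beta\in[0,1]$ and drop it from the notation. All constants are uniform in $\beta$. Norms and inner products are taken with respect to $\pi$.

### 4.1. Background and Notation

Let $P\sim\mu$, and let $P'$ be the proposal for block $j$. Given the paths $P_{-j}$ outside that block, $P$ and $P'$ are independent and identically distributed. At stationarity, accepted moves have the symmetric density $w(P)\wedge w(P')$ with respect to the law of this pair. Hence $K_{(j)}$ is $\pi$-reversible, and
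$$\mathcal E_j(f):=\langle f,(I-K_{(j)})f\rangle=\tfrac12\,\mathbb E\big[(w(P)\wedge w(P'))\,(f(P)-f(P'))^2\big]. \tag{2}$$
Rejected moves contribute a nonnegative amount to $\langle f,K_{(j)}f\rangle$, so
$$\langle f,K_{(j)}f\rangle\ge\mathbb E\big[(w(P)\wedge w(P'))f(P)f(P')\big]=\int_0^\infty\mathbb E_\mu\Big[\mathbb E_\mu\big[f\mathbf 1_{\{w>t\}}\mid P_{-j}\big]^2\Big]dt\ge0 .$$
Thus $K$ is self-adjoint with spectrum in $[0,1]$.

### 4.2. Extra Jumps and Weights

**Lemma 1.** *For every $\lambda\ge0$, $\ \mathbb E_\pi e^{\lambda\xi}\le C_\lambda$.*

*Proof.* Given $P$, define a path $\bar P$ with no extra jumps as follows. A site $i\notin\mathcal S$ stays constant. A site $i\in\mathcal S$ jumps directly from $x_i$ to $y_i$ at the time of the first jump of $P_i$.

The two paths differ at no more than $\xi$ sites, so at most $(k+1)\xi$ of the terms (1) change. Before and after the change, the $i$th term is at most $C(1+\xi_i(P))$ in absolute value. Hence, for a constant $C_0$,
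$$q(P)\le e^{C_0\xi(P)}q(\bar P).$$

Now integrate over $P$ with $\bar P$ fixed. At a site with $l$ extra jumps there are at most $a^l$ choices of letters, and the free jump times have volume at most $T^l/l!$. At a site outside $\mathcal S$, the value $l=1$ is impossible. With $u=aTe^{\lambda+C_0}$, summing over $l$ at each site gives
$$\int e^{\lambda\xi}q\,d\nu\le(e^u)^r(e^u-u)^{n-r}\int_{\{\xi=0\}}q\,d\nu\le\exp\big(ru+nu^2e^u\big)\,z .$$
The exponent is bounded by Assumption 1. ∎

Let $h_i(P)$ be the sum of $\log\phi\big(x_i(t);\tilde x_i(t-)\big)$ over the jumps of $P_i$. It depends only on the paths in $\mathcal C_i$, and it does not depend on $\beta$.

**Lemma 2.** *There is a number $c_\beta$, not depending on $P$, such that*
$$\log w_\beta(P)=c_\beta+\beta\sum_ih_i(P)+O(1+\xi(P)).$$

*Proof.* For a sequence $\mathbf x'$, let $D(\mathbf x')=\sum_i\big[\tilde\gamma_{i,\beta}(\cdot\,;\tilde x'_i)-\tilde\gamma_{i,0}(\cdot\,;\tilde x'_i)\big]$. By (1),
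$$\log w_\beta=\log(z_0/z_\beta)+\beta\sum_ih_i-\int_0^TD(\mathbf x(t))\,dt .$$
One jump changes at most $k+1$ terms of $D$, each by at most $C$. So the integral differs from $TD(\mathbf x)$ by at most $CTm=CT(r+\xi)\le C(1+\xi)$. ∎

### 4.3. Exchanging Blocks

Given paths $X$ and $Y$, we turn $X$ into $Y$ one block at a time, through paths $X=Z^0,Z^1,\dots,Z^B=Y$. The pieces not involved in step $j$ are completed to a path $R^j$ by a third path $U$:

| | on $\mathcal I_{<j}$ | on $\mathcal I_j$ | on $\mathcal I_{>j}$ |
|---|:-:|:-:|:-:|
| $Z^{j-1}$ | $Y$ | $X$ | $X$ |
| $Z^{j}$ | $Y$ | $Y$ | $X$ |
| $R^{j}$ | $X$ | $U$ | $Y$ |

**Lemma 3.** *Let $G=\phi_\star^{2\rho}\exp\{C(1+\xi(X)+\xi(Y)+\xi(U))\}$, with $C$ large enough. For every $j$,*
$$w(X)\,w(Y)\le G\,\big(w(Z^{j-1})\wedge w(Z^j)\big)\,w(R^j).$$

*Proof.* Let $Z$ be either $Z^{j-1}$ or $Z^j$, and consider
$$\sum_i\big[h_i(X)+h_i(Y)-h_i(Z)-h_i(R^j)\big].$$
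If $i\notin W_j$, then on $\mathcal C_i$ the pair $(Z,R^j)$ equals $(Y,X)$ or $(X,Y)$, so the $i$th term vanishes.

For any path $P$, the sum $\sum_{i\in W_j}h_i(P)$ consists of $r_{W_j}+\xi_{W_j}(P)$ numbers in $[\log\phi_{\min},\log\phi_{\max}]$. Also $\xi(Z)+\xi(R^j)\le\xi(X)+\xi(Y)+\xi(U)$. The displayed sum is therefore at most
$$2\rho\log\phi_\star+C\big(\xi(X)+\xi(Y)+\xi(U)\big).$$
Now apply Lemma 2 to the four paths. The constants $c_\beta$ cancel, and $0\le\beta\le1$. ∎

The next estimate is the only property of the chain used in either theorem.

**Proposition 1.** *For all $f\in L^2(\pi)$ and $s\ge1$,*
$$\|K^sf-\pi(f)\|_1\le CB\phi_\star^{\rho}\,s^{-1/2}\|f\|_2 .$$

*Proof.* Let $X,Y\sim\pi$ and $U\sim\mu$ be independent. Lemma 1, applied at $\beta$ and at $0$, gives $\mathbb EG\le C\phi_\star^{2\rho}$. Put $\Delta_j=f(Z^{j-1})-f(Z^j)$. Changing measure and using Lemma 3,
$$\mathbb E\frac{\Delta_j^2}{G}=\mathbb E_{\mu^{\otimes3}}\frac{\Delta_j^2\,w(X)w(Y)}{G}\le\mathbb E_{\mu^{\otimes3}}\Big[\Delta_j^2\,\big(w(Z^{j-1})\wedge w(Z^j)\big)\,w(R^j)\Big]=2\mathcal E_j(f).$$
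For the last equality, recall that $\mu$ is a product measure. Under $\mu^{\otimes3}$, the table shows that $(Z^{j-1},Z^j)$ has the law of $(P,P')$ in (2). It also shows that $R^j$ is an independent draw from $\mu$, so the factor $w(R^j)$ integrates to one.

By Cauchy–Schwarz, $\mathbb E|\Delta_j|\le(2\,\mathbb EG\cdot\mathcal E_j(f))^{1/2}$. Summing over $j$ and using concavity of the square root,
$$\|f-\pi(f)\|_1\le\mathbb E|f(X)-f(Y)|\le\sum_{j=1}^B\mathbb E|\Delta_j|\le CB\phi_\star^{\rho}\,\langle f,(I-K)f\rangle^{1/2}.$$
Apply this inequality to $K^sf$. Since $t^{2s}(1-t)\le1/(2s+1)$ on $[0,1]$, the spectral theorem gives
$$\langle K^sf,(I-K)K^sf\rangle\le\frac{\|f\|_2^2}{2s+1},$$
and the result follows. ∎

*Proof of Theorem 1.* Let $\eta\le\omega\pi$ and $f=d\eta/d\pi$. Then $\|f\|_2^2\le\omega$. By reversibility, $\eta K^s$ has density $K^sf$. Hence
$$\|\eta K^s-\pi\|_{\rm TV}=\tfrac12\|K^sf-1\|_1\le CB\phi_\star^\rho\sqrt{\omega/s},$$
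which is at most $\epsilon$ once $s\ge C^2B^2\phi_\star^{2\rho}\omega\epsilon^{-2}$. ∎

The same proof applies to the lazy chain $(I+K)/2$, whose Dirichlet form is half that of $K$.

## 5. Sequential Monte Carlo for Endpoint-Conditioned Paths

Let $g_v=d\pi_v/d\pi_{v-1}$ and $L^2(\pi_v,\pi_{v-1})=\pi_{v-1}(g_v^2)$.

### 5.1. Bounds for SMC

The following lemma does not depend on the evolutionary model.

**Lemma 4.** *Suppose $\|K_v^sf-\pi_v(f)\|_{L^1(\pi_v)}\le\kappa\|f\|_{L^2(\pi_v)}$ for all $v$ and all $f\in L^2(\pi_v)$. Then*
$$\mathbb E\left|\frac{\hat z_V}{z_V}-1\right|\le\big(N^{-1/2}+\kappa\big)\sum_{v=1}^VL^2(\pi_v,\pi_{v-1})^{1/2}.$$

*Proof.* Put $M_v=\hat z_v/z_v$, so that $M_0=1$ and $M_{v+1}=M_v\,N^{-1}\sum_ig_{v+1}(P_v^i)$. We first verify the unbiasedness identity: for $f\ge0$, $v\ge1$ and every $i$,
$$\mathbb E\big[M_vf(\tilde P_v^i)\big]=\mathbb E\big[M_vf(P_v^i)\big]=\pi_v(f). \tag{3}$$
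The second equality holds at $v=0$. For $v\ge1$, averaging over the resampling step and using induction gives
$$\mathbb E\big[M_vf(\tilde P_v^i)\big]=\frac1N\sum_{l=1}^N\mathbb E\big[M_{v-1}\,(g_vf)(P_{v-1}^l)\big]=\pi_{v-1}(g_vf)=\pi_v(f).$$
Replacing $f$ by $K_v^sf$ gives the statement for $P_v^i$. This proves (3). In particular $\mathbb EM_v=1$.

Now fix $1\le v<V$ and put $g=g_{v+1}$, so that $\pi_v(g)=1$. Then $M_{v+1}-M_v=M_v(D_1+D_2)$, where
$$D_1=\frac1N\sum_i\big[g(P_v^i)-K_v^sg(\tilde P_v^i)\big],\qquad D_2=\frac1N\sum_i\big[K_v^sg(\tilde P_v^i)-1\big].$$
Condition on everything before the mutation step of stage $v$. This fixes $M_v$ and makes the terms of $D_1$ independent and centered. By Cauchy–Schwarz and (3),
$$\big(\mathbb E[M_v|D_1|]\big)^2\le\mathbb E[M_vD_1^2]\le\frac1{N^2}\sum_i\mathbb E\big[M_v\,g(P_v^i)^2\big]=\frac{\pi_v(g^2)}N .$$
By (3) again,
$$\mathbb E[M_v|D_2|]\le\|K_v^sg-1\|_{L^1(\pi_v)}\le\kappa\,\pi_v(g^2)^{1/2}.$$
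Therefore
$$\mathbb E|M_{v+1}-M_v|\le(N^{-1/2}+\kappa)\,\pi_v(g_{v+1}^2)^{1/2}.$$
This also holds for $v=0$, because the initial particles are independent draws from $\pi_0$. Summing over $v$ proves the lemma. ∎

### 5.2. Bounding $L^2(\pi_v,\pi_{v-1})$

**Lemma 5.** *If $V\ge r$, then $L^2(\pi_v,\pi_{v-1})\le C$ for every $v$.*

*Proof.* We have $g_v=w_v/w_{v-1}$, $\ |\sum_ih_i|\le C(r+\xi)$ and $\beta_v-\beta_{v-1}\le1/r$. So Lemma 2 gives $\log g_v=b_v+O(1+\xi)$, where $b_v$ does not depend on the path.

By Jensen's inequality, $\pi_{v-1}(\log g_v)\le0$. Lemma 1 then gives $b_v\le C(1+\pi_{v-1}(\xi))\le C$. Thus $g_v^2\le e^{C(1+\xi)}$, and Lemma 1 bounds its mean. ∎

### 5.3. Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* By Proposition 1 and the choice of $s$, Lemma 4 applies with $\kappa=CN^{-1/2}$. Together with Lemma 5, it gives
$$\mathbb E|\hat z_V/z_V-1|\le CrN^{-1/2}\le\epsilon\delta$$
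when $C_1$ is large enough. Markov's inequality gives the error probability. Finally,
$$NVs\le2rN^2B^2\phi_\star^{2\rho}\le Cr^5B^2\phi_\star^{2\rho}(\epsilon\delta)^{-4},$$
as claimed. ∎

*Proof of Corollary 1.* The island partition satisfies (b), so it suffices to treat that case. Each site of $\mathcal S$ has its context inside its own block. Hence $W_j\cap\mathcal S=\mathcal I_j\cap\mathcal S$ and $\rho=r_\star$, and Theorems 1 and 2 give the two bounds. If $r_\star/\log r\to\infty$, every fixed power of $r$ is $e^{o(r_\star)}$. The asymptotic statements follow, using $B\le2r+1$ in case (a). ∎

*Proof of Corollary 2.* Order the intervals from left to right. Every site of $W_j$ is within distance $k/2$ of $\mathcal I_j$. Hence $\rho\le k+1$, and Theorems 1 and 2 apply with $B=r$. ∎

## 6. Conclusion

The mixing time and SMC complexity theorems of [16] both follow from one convergence estimate, Proposition 1. The weights $d\pi/d\mu$ may be unbounded, but the exchange argument needs only the mean of the factor $G$, so the state space is never truncated. The factor $\phi_\star^{2r_\star}$ in the bounds comes from proposing a whole island at once. In neighborhood models, smaller blocks remove it.

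We have not tried to optimize the powers of $r$, $B$ and $\epsilon^{-1}$. For long-range contexts the width $\rho$ may be large for every partition, and the argument then gives no polynomial bound.

## References

1. Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* **50** 3592–3618.
2. Atchadé, Y. F. (2021). Approximate spectral gaps for Markov chain mixing times in high dimensions. *SIAM J. Math. Data Sci.* **3** 854–872.
3. Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields* **131** 311–340.
4. Del Moral, P. (2004). *Feynman–Kac Formulae.* Springer, New York.
5. Del Moral, P., Doucet, A. and Jasra, A. (2006). Sequential Monte Carlo samplers. *J. R. Stat. Soc. Ser. B* **68** 411–436.
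6. Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* **6** 695–750.
7. Hobolth, A. and Stone, E. A. (2009). Simulation from endpoint-conditioned, continuous-time Markov chains on a finite state space, with applications to molecular evolution. *Ann. Appl. Stat.* **3** 1204–1231.
8. Hwang, D. G. and Green, P. (2004). Bayesian Markov chain Monte Carlo sequence analysis reveals varying neutral substitution patterns in mammalian evolution. *Proc. Natl. Acad. Sci. USA* **101** 13994–14001.
9. Jensen, J. L. and Pedersen, A.-M. K. (2000). Probabilistic models of DNA sequence evolution with context dependent rates of substitution. *Adv. in Appl. Probab.* **32** 499–517.
10. Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* **18** 1149–1178.
11. Le Fay, Y., Chopin, N. and Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.
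12. Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.* **6** 113–119.
13. Marion, J., Mathews, J. and Schmidler, S. C. (2023). Finite-sample complexity of sequential Monte Carlo estimators. *Ann. Statist.* **51** 1357–1375.
14. Marion, J., Mathews, J. and Schmidler, S. C. Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346.
15. Mathews, J. and Schmidler, S. C. (2025). Importance sampling approximation of sequence evolution models with site-dependence. arXiv:2508.11461.
16. Mathews, J. and Schmidler, S. C. (2025). Improved bounds for context-dependent evolutionary models using sequential Monte Carlo. arXiv:2511.07736.
17. Robinson, D., Jones, D., Kishino, H., Goldman, N. and Thorne, J. (2003). Protein evolution with dependence among codons due to tertiary structure. *Mol. Biol. Evol.* **20** 1692–1704.
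18. Rudolf, D. and Ullrich, M. (2013). Positivity of hit-and-run and related algorithms. *Electron. Commun. Probab.* **18**, no. 49.
19. Yaari, G. et al. (2013). Models of somatic hypermutation targeting and substitution based on synonymous mutations from high-throughput immunoglobulin sequencing data. *Front. Immunol.* **4** 358.

## Appendix A. Bounds Without Assumption 1

For neighborhood models, [16] also gives bounds for general $r$ (its Lemma 11 and Theorem 8). Localizing the argument above gives bounds of the same form, without the terms that accumulate over all block boundaries.

In this appendix $\mathbf x$ and $\mathbf y$ are arbitrary, $0<T\le T_0$, and constants may depend on $T_0$. Put $\zeta_A=1+r_A+|A|T^2$ and $\zeta=\zeta_{\{1,\dots,n\}}$.

**Theorem 3.** *For a neighborhood model and any partition into intervals, the conclusions of Theorems 1 and 2 hold with $\phi_\star^\rho$ replaced by $\exp(C\max_j\zeta_{\mathcal I_j})$ and $r$ replaced by $\lceil\zeta\rceil$. In particular, single-site blocks give*
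$$\tau(\epsilon,\omega)\le Cn^2\omega\epsilon^{-2}\qquad\text{and}\qquad NVs\le Cn^7(\epsilon\delta)^{-4}.$$

*Proof.* We give replacements for Lemmas 1, 3 and 5. For an interval $A$, let $A^+$ be the interval of sites within distance $k/2$ of $A$, and let $\partial A=A^+\setminus A$.

*Moments.* In the proof of Lemma 1, modify only the sites of $A$. At most $(k+1)\xi_A$ terms (1) change, and all have $i\in A^+$. Hence $q(P)\le e^{C_0(\xi_A+\xi_{\partial A})}q(\bar P)$. The same integration gives
$$\mathbb E_\pi e^{2\lambda\xi_A-C_0\xi_{\partial A}}\le e^{C_\lambda\zeta_A}. \tag{4}$$
Let $\lambda\ge C_0$ and $F(A)=\log\mathbb E_\pi e^{\lambda\xi_A}$. Taking $A=\{1,\dots,n\}$ in (4) shows that $F$ is finite on all intervals. By Cauchy–Schwarz and (4),
$$F(A)\le\tfrac12C_\lambda\zeta_A+\tfrac12F(A^+).$$
Since $\zeta_{A^+}\le\zeta_A+C$, iteration gives $F(A)\le C_\lambda\sum_{t\ge0}2^{-t-1}(\zeta_A+Ct)$. As $m_A=r_A+\xi_A$ and $\zeta_A\ge1$, we obtain
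$$\mathbb E_\pi e^{\lambda m_A}\le e^{C_\lambda\zeta_A}. \tag{5}$$
This is uniform in $\beta$, and by monotonicity it holds for every $\lambda\ge0$.

*Exchanging blocks.* Order the blocks from left to right. Put $\hat\ell_{i,\beta}=\ell_{i,\beta}+T\tilde\gamma_{i,\beta}(\cdot\,;\tilde x_i(0))$. This function and its $\beta$-derivative are $O(1+m_i)$, and both vanish if no site of $\mathcal C_i$ jumps. So both are $O(m_{\mathcal C_i})$.

Up to a constant, $\log w_\beta=\sum_i(\hat\ell_{i,\beta}-\hat\ell_{i,0})$. As in Lemma 3, the terms with $i\notin\mathcal I_j^+$ cancel under the exchange. That lemma therefore holds with $G$ replaced by
$$G_j=\exp\{C(m_A(X)+m_A(Y)+m_A(U))\},\qquad A=(\mathcal I_j^+)^+.$$
By (5), $\mathbb EG_j\le\exp(C\zeta_{\mathcal I_j})$. The proof of Proposition 1 treats each $j$ separately, so it applies with this bound.

*Tempering.* The derivative bound gives $\log g_v=b_v+O(m/V)$, with $b_v$ independent of the path. If $V\ge\zeta$, then Jensen's inequality and (5) give
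$$\pi_{v-1}(e^{\lambda m/V})\le\pi_{v-1}(e^{\lambda m})^{1/V}\le C_\lambda.$$
So the proof of Lemma 5 applies with $m/V$ in place of $\xi$.

The proofs of Theorems 1 and 2 now go through unchanged. For single-site blocks, $B=n$, $\zeta_{\mathcal I_j}\le C$ and $\zeta\le Cn$. ∎
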